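# Proximal policy learning with known treatment bridges and unequal overlap: sharp regret rates and limits of pessimism

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bai, Fang and Chen analyze sequential proximal policy learning under a polynomial tail bound on the cumulative bridge weights of every candidate policy. In Markov models, pessimism typically reduces such a requirement to the optimal policy. We determine how far this reduction can go when rewards may depend on earlier latent states. We assume a fixed horizon $T\ge2$, logging and proxy mechanisms that depend only on the current state, known treatment bridges, at most $2^v$ policies, and bounded outcome bridges in the convex hull of at most $2^v$ known functions. Suppose that, with a sufficiently large fixed constant, all policies have weight tails bounded by a multiple of $u^{-1-\alpha}$, where $0<\alpha\ne1$, and an optimal policy has exponent $\alpha^\star\ge\alpha$. The minimax regret from $n$ trajectories then has order $(v/n)^{\beta/(1+\beta)}$, where
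$$\beta=\min\Big\{1,\ \max\Big(\alpha,\frac{\alpha^\star}{2}\Big),\ \frac{2\alpha\alpha^\star}{\alpha+\alpha^\star}\Big\}.$$
Thus, better coverage of the optimal policy gives no improvement until $\alpha^\star>2\alpha$, and it can at most double the effective exponent. Coverage of the optimal policy alone does not permit uniform consistency. For $\alpha<1$, we also prove that adaptation to unknown exponents has a polynomial cost. The lower bounds use six-valued proxies with unique bridges.

**Keywords:** sequential policy learning; proximal causal learning; pessimism; signed weights; minimax regret

**Mathematics Subject Classification:** 62C20, 62D20, 68T05

**Notation.** At stage $t$, $H_t$ is the observed history, $U_t$ the latent confounder, and $S_t=(U_t,H_t)$ the state. The proxies are $Z_t$ and $W_t$, the action is $A_t$, and the reward is $Y_t$. We write $P_b$ for the behavior law and its expectation, $P_n$ for the sample mean, and $\mathbb E_\pi$ for expectation under policy $\pi$. The norm $\|\cdot\|$ of a signed measure is its total mass in absolute value. Constants $c,C$ depend only on the horizon, the discount factor, the tail exponents, and the constants $B,C_0$ of Section 2.

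## 1. Introduction

Proximal methods identify causal effects from two proxies of a hidden confounder [2]. Longitudinal versions were developed in [3] and, through a sequence of intervention laws, in [4]. Bai, Fang and Chen [1] study policy learning in the latter framework, allowing general dependence within a trajectory. Their Assumption 4.1 bounds the tail of the cumulative bridge weight by a multiple of $u^{-1-\alpha}$ for every candidate policy. For $\alpha<1$, they obtain the regret exponent $\alpha/(1+\alpha)$, subject to conditions on bridge estimation, cap calibration, and optimization. Their lower bound has a degenerate confounder and positive weights.

Under this assumption, one poorly covered policy sets the rate for the whole class. Pessimism is the standard remedy. Without confounding, it gives guarantees that depend only on the coverage of the comparator [5, 6]. In confounded partially observed Markov models, Lu et al. [7] obtain root-$n$ regret when the weight bridges of the optimal policy have finite second moments and suitable function classes are available. Further pessimistic methods for confounded data appear in [8–10]. These results suggest that the tail assumption of [1] should be needed only for the optimal policy.

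Two features of the model prevent this. Bridge weights are signed, so truncation can overstate a value. Moreover, each outcome bridge conditions on a single latent state, and therefore misses a reward interaction between two stages. The obstruction is present at two stages with exact treatment bridges. It differs from the exponential-in-horizon evaluation barriers of [11, 12].

We make three contributions, all for a fixed horizon $T\ge2$, known treatment bridges, and the model of Section 2. First, Theorem 5.1 gives the minimax regret, without logarithmic gaps, when all policies have exponent $\alpha\neq1$ and an optimal policy has exponent $\alpha^\star$. The effective exponent is the smaller of one and
$$
\begin{cases}
\alpha, & \alpha\le\alpha^\star\le2\alpha,\\
\alpha^\star/2, & 2\alpha\le\alpha^\star\le3\alpha,\\
2\alpha\alpha^\star/(\alpha+\alpha^\star), & \alpha^\star\ge3\alpha.
\end{cases}\tag{1.1}
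$$
This says exactly how much the uniform tail assumption can be weakened. Second, for $\alpha<1$, Theorem 5.2 shows that a learner attaining the rate of [1] under the common exponent $2\alpha$ forfeits the entire improvement in (1.1). Third, Propositions 5.1 and 5.2 isolate the roles of signed weights, dependence on earlier states, and the outcome-bridge class. To our knowledge, neither the rate (1.1) nor this adaptation barrier has appeared before.

Our learner uses two familiar devices: minimizing a doubly robust score over a value class [13], and penalizing large weights [14]. Its new ingredient is the bias bound in Proposition 3.1. Hiding part of a mean on a rare event is also standard [1, 15]. Here it must be done while keeping the outcome bridges bounded and the optimal policy well covered.

## 2. Problem formulation

### 2.1. Trajectories and bridges

We observe $n$ independent copies of $(H_t,Z_t,W_t,A_t,Y_t)_{t\le T}$ under $P_b$, with $A_t\in\{0,1\}$ and $|Y_t|\le1$. A policy chooses $\pi_t(H_t)\in\{0,1\}$. For $0<\gamma\le1$ and a finite class $\Pi$, put
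$$R_t=\sum_{s=t}^T\gamma^{s-t}Y_s,\qquad V(\pi)=\mathbb E_\pi R_1,\qquad \mathrm{Reg}(\pi)=\max_{\pi'\in\Pi}V(\pi')-V(\pi).$$

**Assumption 2.1** (Local logging and proxies)**.** Given $S_t$ and the past, $W_t$ and $(Z_t,A_t)$ are independent, with laws depending only on $S_t$. The reward $Y_t$ is generated next. The kernels of $S_t$ and $Y_t$ may depend on all earlier variables except the proxies $Z_s$. Following $\pi$ replaces each $A_s$ by $\pi_s(H_s)$ in these kernels.

**Assumption 2.2** (Known treatment bridges)**.** The learner knows functions $q_t$ satisfying, at every state,
$$\mathbb E\{\mathbf 1(A_t=a)q_t(Z_t,a,H_t)\mid S_t\}=1,\qquad a\in\{0,1\}.\tag{2.1}$$
For each $\pi\in\Pi$, the cumulative weights defined by
$$\xi_t^\pi=\mathbf 1\{A_t=\pi_t(H_t)\}q_t(Z_t,A_t,H_t),\qquad \eta_1^\pi=1,\qquad \eta_{t+1}^\pi=\eta_t^\pi\xi_t^\pi$$
are integrable.

**Assumption 2.3** (Outcome-bridge classes)**.** The learner knows finite classes $\mathcal F_t$ of functions of $(W_t,H_t)$, bounded by a constant $B\ge T$. For each $\pi\in\Pi$, some $h_t^\pi$ in the convex hull of $\mathcal F_t$ satisfies
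$$\mathbb E_\pi\{R_t-h_t^\pi(W_t,H_t)\mid S_t\}=0.\tag{2.2}$$

If $(W_t,H_t)$ takes $v$ values, a class of size $2^v$ covers every bridge bounded by $B$.

### 2.2. Two tail exponents

Say that $\pi$ has *exponent* $a$ if
$$P_b(|\eta_t^\pi|>u)\le C_0u^{-1-a}\qquad(u\ge1,\ t\le T+1).\tag{2.3}$$

**Assumption 2.4** (Unequal overlap)**.** Every $\pi\in\Pi$ has exponent $\alpha$, and some optimal policy has exponent $\alpha^\star\ge\alpha$. The constant satisfies $C_0\ge4\cdot2^{(T+4)(1+\alpha^\star)}$.

*Remark 2.1.* Assumption 2.1 implies the exchangeability and negative-control conditions of [1]. Equations (2.1) and (2.2) are its bridge equations (2.12) and (2.13), the latter at the target action. That paper also bounds $\omega_t^\pi=\eta_t^\pi q_t$. This weight enters its score only through the matched product $\eta_{t+1}^\pi$, which is why we use (2.3). Our main hard instances satisfy its Assumptions 2.1–2.4 and 4.1, including the bound on $\omega_t^\pi$, with all stage exponents equal to $\alpha$.

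## 3. Truncation of signed cumulative weights

### 3.1. A coupled law

Fix $\pi$ and suppress it from the notation. Generate the path $\mathcal G=(S_t,W_t,Y_t)_{t\le T}$ under $\pi$. Given $\mathcal G$, draw the pairs $(Z_t,A_t)$ independently from the logging kernels at $S_t$, without letting them affect the path. In this section, $\mathbb E$ refers to this coupled law.

Up to and including the first mismatched action, the coupled law agrees with $P_b$. Hence every observable weighted statistic below has the same mean under both laws. Given $\mathcal G$, the variables $\xi_t$ are independent with mean one, and the law of $\xi_t$ depends only on $S_t$. In particular, $V=\sum_t\gamma^{t-1}\mathbb E(\eta_{t+1}Y_t)$.

Define
$$\ell_t=1\vee|\xi_t|,\qquad N_t=\prod_{s<t}\ell_s,\qquad \tau_\pi(\Lambda)=\sum_{t=1}^{T+1}\mathbb E\{|\eta_t|\mathbf 1(N_t>\Lambda)\}.$$
The level $N_t$ is nondecreasing and dominates $|\eta_t|$.

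**Lemma 3.1** (Tail of the level)**.** *Under Assumptions 2.1 and 2.2, if $\pi$ has exponent $a>0$, then $\tau_\pi(\Lambda)\le C\Lambda^{-a}$ for $\Lambda\ge1$.*

*Proof.* For $J\subseteq\{1,\dots,t-1\}$, let $\Xi_J=\prod_{s\in J}\xi_s$. Then $N_t=\max_J|\Xi_J|$ and $\Xi_J=\mathbb E\{\eta_t\mid\mathcal G,(\xi_s)_{s\in J}\}$. Jensen's inequality and (2.3) give
$$\mathbb E\{|\Xi_J|\mathbf 1(|\Xi_J|>\Lambda)\}\le2\mathbb E(|\Xi_J|-\Lambda/2)_+\le2\mathbb E(|\eta_t|-\Lambda/2)_+\le C\Lambda^{-a}.$$
Sum over $J$ and $t$. □

For $L\ge1$, define the truncated return
$$\Gamma^\pi=\sum_{t=1}^T\gamma^{t-1}\eta_{t+1}Y_t\mathbf 1(N_{t+1}\le L).$$
Its bias is at most $\tau_\pi(L)$ in absolute value. Splitting at the first crossing of $L$ and integrating out the later factors $\xi_s$ gives the exact formula
$$V-\mathbb E\Gamma=\sum_{t=1}^T\gamma^{t-1}\mathbb E\{\eta_{t+1}R_t\mathbf 1(N_t\le L<N_{t+1})\}.\tag{3.1}$$

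### 3.2. A bias bound with two thresholds

Fix $1\le L\le D$ and put $M=LD$. For $f=(f_1,\dots,f_T)$, define
$$b_t=\eta_t\mathbf 1(N_t\le L)\{1-\xi_t\mathbf 1(\ell_t\le D)\},\qquad \Psi^{\pi,f}=\Gamma^\pi+\sum_{t=1}^T\gamma^{t-1}b_tf_t(W_t,H_t),\tag{3.2}$$
$$\Phi^\pi=\sum_{t=1}^{T+1}\Big\{\frac{\eta_t^2}{M}\mathbf 1(N_t\le L)+|\eta_t|\mathbf 1(L<N_t\le M)\Big\}.\tag{3.3}$$
Since $\xi_t$ has conditional mean one,
$$\mathbb E(b_tf_t)=\mathbb E\{\eta_{t+1}f_t\mathbf 1(N_t\le L,\ \ell_t>D)\}.\tag{3.4}$$

These statistics use weights of size at most $M$. We show that they nevertheless control the bias up to the tail beyond $MD$. Let $\mathcal B=(L,M]\cup(MD,\infty)$.

**Lemma 3.2** (Separation of levels)**.** *Let $\nu$ be a finite measure on $[1,\infty)$, and put $d_\nu=\min\{\nu([1,D]),\nu((D,\infty))\}$. There is $\varphi\in[0,1]$, depending measurably on $\nu$, such that*
$$d_\nu\,|\mathbf 1(N\le L)-\varphi|\le\nu\{\lambda:N\lambda\in\mathcal B\}\qquad\text{for every }N\ge1.$$

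*Proof.* If $d_\nu=0$, take $\varphi=0$. Otherwise, draw $\lambda_-$ and $\lambda_+$ independently from the normalized restrictions of $\nu$ to $[1,D]$ and $(D,\infty)$. Set $\varphi=\mathbb P(\lambda_+>D\lambda_-)$.

Suppose $N\le L$ and $\lambda_+\le D\lambda_-$. If $N\lambda_->L$, then $N\lambda_-\in(L,M]$. Otherwise, $L\le D<N\lambda_+\le DN\lambda_-\le M$.

Suppose instead that $N>L$ and $\lambda_+>D\lambda_-$. Either $N\lambda_-\in(L,M]$, or $N\lambda_+>MD$.

Thus, for every $N$,
$$|\mathbf 1(N\le L)-\varphi|\le\mathbb P(N\lambda_-\in\mathcal B)+\mathbb P(N\lambda_+\in\mathcal B).$$
Multiply by $d_\nu$, which is at most either normalizing mass. □

**Proposition 3.1** (Two-threshold bias)**.** *Under Assumptions 2.1–2.3, every $\pi\in\Pi$ satisfies*
$$|V(\pi)-P_b\Psi^{\pi,h^\pi}|\le5B\{P_b\Phi^\pi+\tau_\pi(MD)\}.$$

*Proof.* Split the $t$th term of (3.1) according to whether $\ell_t\le D$. On that event, $L<N_{t+1}\le M$. These parts therefore sum to at most $T\,\mathbb E\Phi$ in absolute value.

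On $\{\ell_t>D\}$, the inequality $N_{t+1}>L$ is automatic. After subtracting (3.4) with $f_t=h_t$, the remaining term is
$$E_t=\mathbb E\{\eta_t\mathbf 1(N_t\le L)\,d(S_t)(R_t-h_t)\},$$
where
$$d(S_t)=\mathbb E\{\xi_t\mathbf 1(\ell_t>D)\mid S_t\}=1-\mathbb E\{\xi_t\mathbf 1(\ell_t\le D)\mid S_t\}.\tag{3.5}$$
Apply Lemma 3.2 to the measure
$$\nu_{S_t}(A)=\mathbf 1(1\in A)+\mathbb E\{|\xi_t|\mathbf 1(\ell_t\in A)\mid S_t\},$$
and call the resulting number $\varphi(S_t)$. The two expressions in (3.5) show that $|d(S_t)|\le d_{\nu_{S_t}}\le1+D$.

Because $\mathbb E(\eta_t\mid\mathcal G)=1$, equation (2.2) gives $\mathbb E\{\eta_t\varphi(S_t)d(S_t)(R_t-h_t)\}=0$. Subtracting this zero and using $|R_t-h_t|\le2B$, we obtain
$$
\begin{aligned}
|E_t|&\le2B\,\mathbb E\big\{|\eta_t|\,|d(S_t)|\,|\mathbf 1(N_t\le L)-\varphi(S_t)|\big\}\\
&\le2B\,\mathbb E\big[|\eta_t|\,\nu_{S_t}\{\lambda:N_t\lambda\in\mathcal B\}\big]\\
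&=2B\,\mathbb E\big\{|\eta_t|\mathbf 1(N_t\in\mathcal B)+|\eta_{t+1}|\mathbf 1(N_{t+1}\in\mathcal B)\big\}.
\end{aligned}
$$
The sum over $t$ is at most $4B\{\mathbb E\Phi+\tau_\pi(MD)\}$. Finally, $T\le B$. □

## 4. The two-threshold procedure

Let $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_T$. The learner returns
$$\widehat\pi\in\arg\max_{\pi\in\Pi}\widehat J(\pi),\qquad \widehat J(\pi)=\min_{f\in\mathcal F}P_n\Psi^{\pi,f}-12B\,P_n\Phi^\pi.\tag{4.1}$$

**Theorem 4.1** (Oracle inequality)**.** *Suppose Assumptions 2.1–2.3 hold, $1\le L\le D$, and $|\Pi|,|\mathcal F_t|\le2^v$ with $v\ge1$. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies*
$$V(\pi)-V(\widehat\pi)\le C\Big\{\tau_\pi(L)+P_b\Phi^\pi+\max_{\pi'\in\Pi}\tau_{\pi'}(M^2/L)+\frac{M\{v+\log(2/\delta)\}}{n}\Big\}.$$

*Proof.* From (3.2), $|\Psi^{\pi,f}|\le3B\sum_t|\eta_t|\mathbf 1(N_t\le M)$. Also, $\sum_t\eta_t^2\mathbf 1(N_t\le M)\le M\Phi^\pi$. Hence each $G\in\{\Psi^{\pi,f},\Phi^\pi\}$ satisfies $|G|\le CM$ and $G^2\le CM\Phi^\pi$.

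There are at most $2^{1+v(T+1)}$ such statistics. Bernstein's inequality, a union bound, and the arithmetic–geometric mean inequality give, simultaneously with probability at least $1-\delta$,
$$|(P_n-P_b)G|\le\tfrac12P_b\Phi^\pi+\epsilon_n,\qquad \epsilon_n=CM\{v+\log(2/\delta)\}/n.$$
The score is affine in $f$, so $\min_fP_b\Psi^{\pi,f}\le P_b\Psi^{\pi,h^\pi}$. Proposition 3.1 now yields
$$\widehat J(\pi)\le V(\pi)+5B\tau_\pi(MD)+13B\epsilon_n.$$
In the other direction, (3.4) and $D\ge L$ imply $P_b\Psi^{\pi,f}\ge V(\pi)-2B\tau_\pi(L)$ for every $f$. Therefore
$$\widehat J(\pi)\ge V(\pi)-2B\tau_\pi(L)-19B\,P_b\Phi^\pi-13B\epsilon_n.$$
Combine these inequalities with $\widehat J(\widehat\pi)\ge\widehat J(\pi)$ and $MD=M^2/L$. □

## 5. Minimax regret theory

### 5.1. Model class and sharp rate

A *design* $\mathcal D$ consists of the observation spaces, the treatment bridges, and classes with $|\Pi|,|\mathcal F_t|\le2^v$. Let $\mathcal P_{\mathcal D}(\alpha,\alpha^\star)$ contain the models satisfying Assumptions 2.1–2.4. Define
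$$\mathfrak M_{n,v}(\alpha,\alpha^\star)=\sup_{\mathcal D}\inf_{\widehat\pi}\sup_{P\in\mathcal P_{\mathcal D}(\alpha,\alpha^\star)}\mathbb E_P\mathrm{Reg}(\widehat\pi).$$
The learner knows the design and both exponents, and may randomize.

**Theorem 5.1** (Minimax regret under unequal overlap)**.** *Let $T\ge2$, $6\le v\le n$, and $0<\alpha\le\alpha^\star<\infty$ with $\alpha\ne1$. Then*
$$\mathfrak M_{n,v}(\alpha,\alpha^\star)\asymp\Big(\frac vn\Big)^{\beta/(1+\beta)},\qquad \beta=\min\Big\{1,\ \max\Big(\alpha,\frac{\alpha^\star}2\Big),\ \frac{2\alpha\alpha^\star}{\alpha+\alpha^\star}\Big\}.$$

The proof occupies Sections 5.2–5.4.

### 5.2. Two pairs of hard arms

An *arm* is a two-stage mechanism whose second stage is reached when $A_1=1$. We construct two pairs, each consisting of a good and a bad arm with nearly equal observed laws. Here $L,D\ge1$ are arbitrary, and $\varepsilon\in[0,1/2]$ is a perturbation used only to obtain completeness.

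*Logging.* Let $\kappa_1=8L$ and $\kappa_2=8$; we omit the stage index when possible. The proxy $Z_t$ takes values in $\{1,\dots,6\}$, and all arms share the bridges
$$q(\cdot,1)=\kappa\,(1,1,1,1,D,-D),\qquad q(\cdot,0)=(1,1,1,1,1,2).$$
For $\sigma\in\{-1,0,1\}$, put $e_\sigma=(1-\sigma/2)/\kappa+\sigma^2/(2\kappa D)\le2/\kappa$. Define a law $Q_\sigma(z,a)$, zero at unlisted points, by
$$Q_\sigma(1,1)=\frac{1-\sigma/2}{\kappa},\qquad Q_\sigma(5,1)=\frac{\mathbf 1(\sigma=1)}{2\kappa D},\qquad Q_\sigma(6,1)=\frac{\mathbf 1(\sigma=-1)}{2\kappa D},$$
$$Q_\sigma(1,0)=1-2e_\sigma,\qquad Q_\sigma(6,0)=e_\sigma.$$
Direct substitution verifies (2.1) for both actions. Call $(5,1)$ and $(6,1)$ *extreme draws*.

Both $U_t$ and $W_t$ take values in $\mathcal U=\{0,\pm1,\pm2,3\}$. Index the following six laws $\widetilde Q_u$ by $\mathcal U$ in any order:

- for $i=1,\dots,4$, the law $Q_0$ with proxy symbol $1$ replaced by $i$;
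- the laws $Q_1$ and $Q_{-1}$ with the mass at $(1,0)$ moved to $(5,0)$.

They also satisfy (2.1). For each $a$, the matrix $[\widetilde Q_u(z,a)]_{u,z}$ is nonsingular. For $a=1$ it is triangular in the listed order. For $a=0$ it is block triangular, and its last $2\times2$ block has determinant $e_{-1}-e_1\ne0$.

Each arm specifies a map $\sigma:\mathcal U\to\{-1,0,1\}$. Given $U_t=u$, it draws $(Z_t,A_t)$ from $(1-\varepsilon)Q_{\sigma(u)}+\varepsilon\widetilde Q_u$.

*Outcome proxies and rewards.* For a map $\rho:\mathcal U\to\mathcal U$, draw $W_t$ from
$$K(w\mid u)=\varepsilon\mathbf 1(w=u)+(\tfrac12-\varepsilon)\mathbf 1\{w=\rho(u)\}+\tfrac1{12}.$$
If $g=g\circ\rho$ and $\bar g$ is the uniform average of $g$, then
$$\sum_wK(w\mid u)\{2g(w)-\bar g\}=g(u).\tag{5.1}$$
Set $Y_2=0$ unless $A_1=A_2=1$. In that case, let $Y_2\in\{-1,1\}$ have conditional mean
$$\frac{\mu(U_1,U_2)}{36K(W_1\mid U_1)K(W_2\mid U_2)},\qquad|\mu|\le\tfrac14.\tag{5.2}$$
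The denominator is at least $1/4$, so this is a valid mean. Averaging over the proxies gives $\mu(U_1,U_2)$.

It remains to specify $\rho$, $\sigma$, $\mu$, and the law of $(U_1,U_2)$. The variable $U_2$ is drawn from its conditional law given $U_1$. Write $\sigma_t=\sigma(U_t)$.

**Pair I.** Take $\rho\equiv0$, and let $U_1,U_2$ be independent and uniform. The good arm has $\sigma\equiv0$ and $\mu\equiv1/16$. The bad arm has $\sigma(u)=1$ for $u>0$, $\sigma(u)=-1$ otherwise, and $\mu=\sigma_1\sigma_2/4$.

**Pair II.** Take $L=1$ and $\rho(u)=u\mathbf 1(|u|\ge2)$. In both arms, $\sigma(u)=\operatorname{sign}(u)$ for $|u|\le2$, and $\sigma(3)=0$. With independent uniform signs $\varsigma,\varsigma'$, choose $(U_1,U_2)$ uniformly from the five entries of the relevant row:
$$
\begin{array}{lccccc}
\text{good:}&(\varsigma,0)&(0,\varsigma)&(2\varsigma,0)&(0,2\varsigma)&(3,3),\\
\text{bad:}&(\varsigma,\varsigma')&(0,0)&(2\varsigma,0)&(0,2\varsigma)&(3,3).
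\end{array}
$$
Let $\psi(\pm2)=\pm1$, with $\psi=0$ elsewhere, and put
$$\mu_{\rm good}=\frac{\psi(U_1)+\psi(U_2)}8+\frac{\mathbf 1(U_1=3)}{16},\qquad\mu_{\rm bad}=-\frac{\sigma_1\sigma_2}4.$$

**Lemma 5.1** (Properties of the arms)**.** *Fix $L$ and $D$. For all sufficiently small $\varepsilon>0$, the following statements hold.*

*(a) Under the intervention $A_1=A_2=1$, the mean of $Y_2$ is zero in a bad arm and $\theta$ in a good arm. Here $\theta=1/16$ in Pair I and $\theta=1/80$ in Pair II.*

*(b) At both stages, the outcome bridges for $Y_2$ are bounded by one. For each action, the joint probability matrix of $(Z_t,W_t)$ is nonsingular under the behavior and intervention laws.*

*(c) The observed laws of the two arms are at $\|\cdot\|$-distance at most $1/(LD)$ in Pair I and $1/D^2$ in Pair II.*

*Proof.* Let $g_t(u)=\mathbb E(\mu\mid U_t=u)$. By sign symmetry, $g_t=0$ in both bad arms. In the good arms, $g_t=1/16$ and $g_t=\psi/8+\mathbf 1(\cdot=3)/16$, respectively. Averaging proves (a).

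In all four cases $g_t=g_t\circ\rho$, so (5.1) supplies a bridge bounded by $3/8$. Action zero gives $Y_2=0$ and has bridge zero.

The determinants of $K$ and of the logging matrices are polynomials in $\varepsilon$. They are nonzero at $\varepsilon=1/2$ and $\varepsilon=1$, respectively, and hence for all sufficiently small $\varepsilon>0$. Each $U_t$ has full support under the relevant laws. The joint matrix of $(Z_t,W_t)$ is the product of a transposed logging matrix, a positive diagonal matrix, and $K$. This proves (b).

For (c), continuity allows us to prove strict inequalities at $\varepsilon=0$. Put $\overline Q=(Q_1+Q_{-1})/2$, so that $\|\overline Q-Q_0\|=2/(\kappa D)$. With $\delta_z$ denoting a point mass, define
$$\mathsf a=Q_0(\cdot,1)=\frac{\delta_1}{\kappa},\qquad\mathsf j=\frac{\delta_5-\delta_6}{4\kappa D},\qquad\Delta=\frac{Q_1(\cdot,1)-Q_{-1}(\cdot,1)}2=\mathsf j-\frac{\mathsf a}2.$$
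In tensor products, the first factor uses $\kappa_1$ and the second uses $\kappa_2$. By (5.2),
$$\mathbb E\{Y_2\mathbf 1((Z_1,Z_2)=z,\ (W_1,W_2)=w)\}=\frac{\mathsf s(z)}{36},\qquad\mathsf s=\mathbb E\{\mu\,Q_{\sigma_1}(\cdot,1)\otimes Q_{\sigma_2}(\cdot,1)\}.$$
The distance between the observed laws is thus at most $\|\mathsf s_{\rm good}-\mathsf s_{\rm bad}\|$ plus the distance between the laws of the proxies and actions.

In Pair I, the outcome proxies are independent of the logging variables and have a common law. The second stage is reached with probability at most $2/\kappa_1$. The distance between the proxy and action laws is therefore at most
$$\frac2{\kappa_1D}+\frac2{\kappa_1}\cdot\frac2{\kappa_2D}=\frac5{16LD}.$$
Moreover,
$$\mathsf s_{\rm bad}-\mathsf s_{\rm good}=\tfrac14\Delta\otimes\Delta-\tfrac1{16}\mathsf a\otimes\mathsf a=\tfrac14\mathsf j\otimes\mathsf j-\tfrac18(\mathsf j\otimes\mathsf a+\mathsf a\otimes\mathsf j),$$
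which has norm less than $1/(64LD)$.

In Pair II, $U_1$ has the same law in both arms, so the observed laws agree on $\{A_1=0\}$. The last three mixture components are shared. In the first two, $\rho(U_1)=\rho(U_2)=0$, so the outcome proxies have one common law. On $\{A_1=1\}$, the difference of the proxy and action laws is this common law times
$$\tfrac15\big(\overline Q\otimes\overline Q+Q_0\otimes Q_0-\overline Q\otimes Q_0-Q_0\otimes\overline Q\big)=\tfrac15(\overline Q-Q_0)^{\otimes2}.$$
Its norm is at most $1/(80D^2)$. Finally,
$$\mathsf s_{\rm good}-\mathsf s_{\rm bad}=\tfrac1{40}(\Delta\otimes\mathsf a+\mathsf a\otimes\Delta)+\tfrac1{80}\mathsf a\otimes\mathsf a+\tfrac1{20}\Delta\otimes\Delta=\tfrac1{20}\mathsf j\otimes\mathsf j,$$
whose norm is also less than $1/(80D^2)$. □

### 5.3. Lower bound

*Proof of the lower bound in Theorem 5.1.* Let $m=\lfloor v/6\rfloor$ and $p\in(0,1]$. Draw a context $X\in\{0,\dots,m\}$ with $\mathbb P(X=j)=p/m$ for $j\ge1$. Put $H_1=X$ and $H_t=(X,A_1)$ for $t\ge2$.

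Fix one of the two pairs. In each context $j\ge1$, place either its good or its bad arm, and set $Y_1=(1-A_1)\gamma\theta/2$. Every stage outside an arm is *idle*: its latent state and proxies are constant, its action is a fair coin, its treatment bridge is two, and its reward is zero. This defines $2^m$ models.

Let $\Pi$ contain all first-stage rules with $\pi_1(0)=0$, followed by action one at every later stage. By Lemma 5.1(a), the optimal policy chooses action one exactly in the good contexts. Each wrong choice costs $\gamma\theta p/(2m)$.

For $t=1,2$, let $\mathcal F_t$ contain all functions equal to $\pm1$ on the $6m$ non-idle values of $(W_t,H_t)$ and zero elsewhere. For $t>2$, take $\mathcal F_t=\{0\}$. All $2^m$ models then satisfy Assumptions 2.1–2.3 with one common design.

To verify the tails, choose the parameters as follows.

| Pair | $L$ | $D$ | $k_0$ | $\beta_0$ |
|---|---|---|---|---|
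| I | $p^{-1/\alpha^\star}$ | $p^{-(1/\alpha-1/\alpha^\star)/2}$ | $0$ | $2\alpha\alpha^\star/(\alpha+\alpha^\star)$ |
| II | $1$ | $p^{-1/\max(2\alpha,\alpha^\star)}$ | $1$ | $\max(\alpha,\alpha^\star/2)$ |

In both rows,
$$p\le(LD^2)^{-\alpha},\qquad p\le(LD^{k_0})^{-\alpha^\star},\tag{5.3}$$
and the distance bound in Lemma 5.1(c) equals $p^{1/\beta_0}$.

Put $c_T=2^{T+4}$. Outside $\{X\ge1,A_1=1\}$, all weights $|\eta_t^\pi|$ and $|\omega_t^\pi|$ are at most $2^T$. The part of this event with $k\in\{0,1,2\}$ extreme draws has probability at most $p/(LD^k)$, and there the weights are at most $c_TLD^k$. For $u\ge2^T$, (5.3) gives
$$P_b(|\eta_t^\pi|>u)\le\sum_{k:\,c_TLD^k>u}(LD^k)^{-1-\alpha}\le3(c_T/u)^{1+\alpha}.$$
The final bound is trivial for smaller $u$, and the same argument applies to $\omega_t^\pi$.

The optimal policy enters only good arms. In such an arm, $k\le k_0$ unless a perturbation law $\widetilde Q_u$ is used, which has probability at most $2\varepsilon$. Choose $\varepsilon\le(LD^2)^{-1-\alpha^\star}$. The second inequality in (5.3) then bounds its tail by
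$$2(c_T/u)^{1+\alpha^\star}+2\varepsilon\mathbf 1(u<c_TLD^2)\le4(c_T/u)^{1+\alpha^\star}.$$
Hence Assumption 2.4 holds.

Now take $p=(m/n)^{\beta_0/(1+\beta_0)}$. If two models differ in one context, the total variation distance between their $n$-sample laws is at most
$$\frac n2\cdot\frac pm\cdot p^{1/\beta_0}=\frac12.$$
As in Assouad's lemma [16], under the uniform prior on the models, every learner errs in each context with probability at least $1/4$. Its average regret is at least $\gamma\theta p/8$. This gives the lower bound $c(v/n)^{\beta_0/(1+\beta_0)}$ for both values of $\beta_0$.

The bound $c\sqrt{v/n}$ follows from the bounded-overlap construction in [1, Theorem 6.1], padded with idle stages. It uses $m$ equally likely contexts, fair logging, and Bernoulli rewards with means $1/2$ and $1/2\pm c\sqrt{m/n}$. Neighboring sample laws have Kullback–Leibler divergence $O(c^2)$, and an error costs $c/\sqrt{mn}$. Taking the largest of the three bounds completes the proof. □

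*Remark 5.1.* In the models built from the two pairs, invertibility of $K$ gives an outcome bridge for every pseudo-outcome. Lemma 5.1(b) gives completeness and uniqueness, and positivity and support inclusion hold by construction. This verifies the last claim of Remark 2.1.

For $T\ge3$, the optimal policy can also be given exponent $\alpha^\star$ for its unmatched weights $\omega_t^\pi$. Insert an initial stage, logged by a fair coin, at which the policy either enters the arm or takes the reward $\gamma^2\theta/2$. The same proof applies.

### 5.4. Upper bound

*Proof of the upper bound in Theorem 5.1.* Put $r=(v/n)^{\beta/(1+\beta)}$.

First suppose $\alpha^\star<2\alpha$, so that $\beta=\min(1,\alpha)$. Maximize $P_n\Gamma^\pi$ with $L=r^{-1/\beta}$. By Lemma 3.1, the bias is at most $Cr$. The score is bounded by $TL$, and integrating (2.3) bounds its second moment by $CL^{1-\beta}$, since $\alpha\ne1$. Bernstein's inequality bounds the expected uniform deviation by
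$$C\big(\sqrt{L^{1-\beta}v/n}+Lv/n\big)=2Cr.$$

Now suppose $\alpha^\star\ge2\alpha$. Use (4.1) with
$$M=r^{-1/\beta},\qquad L=r^{-1/\alpha^\star},\qquad D=M/L.$$
The three constraints defining $\beta$ give
$$\beta\le1\ \Rightarrow\ M^{-1}\le r,\qquad\beta\le\frac{\alpha^\star}2\ \Rightarrow\ L\le D,\qquad\frac2\beta\ge\frac1\alpha+\frac1{\alpha^\star}\ \Rightarrow\ \Big(\frac{M^2}L\Big)^{-\alpha}\le r.$$
Also, $Mv/n=L^{-\alpha^\star}=r$.

Let $\pi$ be an optimal policy with exponent $\alpha^\star$. Integrating its tail bounds $P_b\{\eta_t^2\mathbf 1(|\eta_t|\le L)\}$ by $C$ if $\alpha^\star>1$, and by $CL$ otherwise. In the latter case, $L/M\le L^{-1}\le L^{-\alpha^\star}$. Together with Lemma 3.1, this gives $P_b\Phi^\pi\le Cr$.

Theorem 4.1 therefore bounds the regret by $Cr\{1+v^{-1}\log(2/\delta)\}$ with probability at least $1-\delta$. Integrating this tail proves the result. □

**Corollary 5.1** (How far the uniform assumption can be weakened)**.** *In the setting of Theorem 5.1, let $\alpha<a\le1$. The rate $(v/n)^{a/(1+a)}$ is attainable if and only if*
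$$\alpha>\frac a2\qquad\text{and}\qquad\alpha^\star\ge\max\Big\{2a,\ \frac{a\alpha}{2\alpha-a}\Big\}.$$

*Proof.* These conditions are equivalent to $\beta\ge a$. □

**Corollary 5.2** (Optimal-policy coverage alone)**.** *For $T\ge2$, $v\ge6$, every $n$, and every finite $\alpha^\star$, we have $\mathfrak M_{n,v}(0,\alpha^\star)\ge\gamma/128$. This remains true if all policies must satisfy $P_b|\eta_t^\pi|\le2^{T+6}$.*

*Proof.* Repeat Section 5.3 with Pair I, $m=p=L=1$, and $D=n$. Condition (5.3) holds with $\alpha=0$, and the two sample laws are at total variation distance at most $1/2$. Summing over the number of extreme draws gives $P_b|\eta_t^\pi|\le2^T+3c_T\le2^{T+6}$. □

### 5.5. The cost of unknown exponents

**Theorem 5.2** (Adaptation barrier)**.** *Let $T\ge2$, $0<\alpha<1$, and $\alpha^\star>2\alpha$, with $C_0$ as in Assumption 2.4. For every $n$, there are a design with two policies and $v=6$, and models*
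$$P_0\in\mathcal P_{\mathcal D}(\alpha,\alpha^\star),\qquad P_1\in\mathcal P_{\mathcal D}(2\alpha,2\alpha),$$
*such that every learner satisfies*
$$\mathbb E_{P_0}\mathrm{Reg}(\widehat\pi)+\mathbb E_{P_1}\mathrm{Reg}(\widehat\pi)\ge\frac{\gamma}{320}\,n^{-\alpha/(1+\alpha)}.$$
*Under $P_0$, the optimal policy has $|\eta_t|\le2^T$. Each of the two classes separately has polynomially smaller minimax regret.*

*Proof.* Use Pair II with $m=1$, $p=n^{-\alpha/(1+\alpha)}$, and $D=p^{-1/(2\alpha)}$. Let $P_1$ contain the good arm and $P_0$ the bad arm.

The policy choosing action zero has weights at most $2^T$ and is optimal under $P_0$. By the tail calculation in Section 5.3, the other policy has exponent $2\alpha$ under $P_1$ and $\alpha$ under $P_0$. The sample laws are at total variation distance at most $1/2$, so the two error probabilities sum to at least $1/2$. Each error costs $\gamma p/160$.

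For the last claim, Theorem 5.1 gives $\beta>\alpha$ on $\mathcal P_{\mathcal D}(\alpha,\alpha^\star)$. It also applies to $\mathcal P_{\mathcal D}(a,a)\supseteq\mathcal P_{\mathcal D}(2\alpha,2\alpha)$ for any $a\in(\alpha,\min(1,2\alpha))$. □

For example, at fixed $v\ge6$, the exponent pairs $(2/3,2)$ and $(4/3,4/3)$ each permit regret $n^{-1/2}$. A learner that does not know which pair applies has worst-case regret at least $cn^{-2/5}$.

### 5.6. Neighboring models

The next statement is the usual pessimistic guarantee [6, 7, 13] in our notation. We include it for comparison.

**Proposition 5.1** (Positive bridges or Markov states)**.** *Suppose Assumptions 2.1–2.3 hold, $|\Pi|,|\mathcal F_t|\le2^v$ with $1\le v\le n$, and an optimal policy has exponent $0<\alpha^\star\ne1$. Assume either that (i) all $q_t$ are nonnegative, or that (ii) equation (2.2) holds conditionally on $S_1,\dots,S_t$. Then expected regret $C(v/n)^{a/(1+a)}$ is attainable, where $a=\min(1,\alpha^\star)$.*

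Condition (ii) holds when $T=1$ or when $S_t$ is a Markov state for transitions and rewards.

*Proof.* In (4.1), use
$$b_t=\eta_t\mathbf 1(N_t\le L)-\eta_{t+1}\mathbf 1(N_{t+1}\le L),\qquad\Phi=L^{-1}\sum_t\eta_t^2\mathbf 1(N_t\le L).$$
Under the coupled law, (3.1) gives
$$V-P_b\Psi^{\pi,f}=\sum_t\gamma^{t-1}\mathbb E\{\eta_{t+1}\mathbf 1(N_t\le L<N_{t+1})(R_t-f_t)\}.$$
In case (i), replace $\mathcal F_t$ by $\{-T\}$, which makes this nonnegative. In case (ii), it vanishes at $f=h^\pi$, because the conditional mean of the weight given $\mathcal G$ depends only on $S_1,\dots,S_t$.

In both cases, $V(\pi)-2B\tau_\pi(L)\le\min_fP_b\Psi^{\pi,f}\le V(\pi)$. The concentration argument of Theorem 4.1, with $M=L$, bounds the expected regret by $C(L^{-a}+Lv/n)$. Take $L=(n/v)^{1/(1+a)}$. □

**Proposition 5.2** (Large outcome-bridge classes)**.** *Remove the size restriction on $\mathcal F_t$, retaining Assumptions 2.1–2.4. For $T\ge1$, $6\le v\le n$, $0<\alpha<1$, and every finite $\alpha^\star\ge\alpha$, the minimax regret has order $(v/n)^{\alpha/(1+\alpha)}$.*

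*Proof.* The first learner in Section 5.4, tuned to $\alpha$, uses neither $\mathcal F_t$ nor $\alpha^\star$. It gives the upper bound.

For the lower bound, we randomize over many strata, following the idea of [17]. Modify Section 5.3 by keeping only the first stage of Pair I, with $L=1$, $D=p^{-1/\alpha}$, and $p=(m/n)^{\alpha/(1+\alpha)}$. Action zero pays $1/16$. Action one pays $\pm1$, with mean $1/8$ in the good arm and $-\sigma_1/4$ in the bad arm. There is at most one extreme draw, so the same tail calculation applies.

Append to $H_1$ an independent label uniform on $4n^2$ values. Let $W_1$ be a label-dependent permutation of $U_1$. Outcome bridges are then bounded by one.

Give these permutations independent uniform priors. With probability at least $3/4$, no label repeats in the sample. On that event, the sampled outcome proxies are independent uniform noise.

At $\varepsilon=0$, the remaining observed laws of the two arms are at distance at most $\|\overline Q-Q_0\|+\|\mathsf j\|/4<1/D$. For small $\varepsilon>0$, neighboring mixtures are thus at total variation distance at most $1/2+1/4$. Assouad's argument gives regret at least $cp$. □

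## 6. Discussion

In each bad arm, the reward is a pure interaction between two latent states, and both outcome bridges for that reward vanish. The extreme draws correct a selection effect that makes the arm look favorable, but they are too rare to reveal it.

The two pairs conceal this correction differently. In Pair I, a single extreme draw is already too rare to observe, which produces the harmonic mean in (1.1). In Pair II, the good arm reproduces the contribution of each extreme draw separately. Only their joint occurrence distinguishes the arms, which produces the term $\alpha^\star/2$. Proposition 3.1 shows that no other construction in the model is harder at any fixed horizon.

The scope of the two bounds differs. The lower bounds also apply when treatment bridges must be estimated, since revealing them can only help the learner. They use outcome proxies that are complete but may be arbitrarily ill conditioned, as the assumptions of [1] permit. The upper bound requires known treatment bridges, Assumption 2.1, known exponents, and exact maximization of (4.1). We make no claim about its computational cost.

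## 7. Conclusions and future work

In the model of Section 2, the tails of suboptimal policies remain part of the statistical difficulty, however light the tail of the optimal policy. Theorem 5.1 gives the exact trade-off for $\alpha\ne1$, and Theorem 5.2 shows that its benefit cannot be obtained adaptively across the stated classes. Two questions remain open: how the rate changes under a quantitative completeness condition on the outcome proxies, and what is attainable when the treatment bridges are estimated.
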